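# A Local Converse and a Sharp Approximation Factor for Convex Loss Models of Finite Fluid Buffers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The loss probability of a finite fluid buffer with stationary non-negative input is known to be jointly convex in the service rate and the buffer size. We study the converse: which convex models are the loss probability of some input? True loss probabilities obey a second inequality that does not follow from convexity. A $C^3$ convex model that satisfies both inequalities strictly at an interior point agrees, near that point, with the loss probability of a stationary, possibly non-ergodic, input. Globally, a convex model is within a factor $1+\ln R$ of a true loss probability on any region where its slope in the buffer size is non-zero and varies by a factor of at most $R$. This factor is best possible, even among models that obey both inequalities.**

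***Keywords*: Finite buffers, loss probability, convexity, realizability.**

## I. Introduction

Service rates are often chosen by optimizing a *model* of the loss probability. Ghamkhari and Mohsenian-Rad [1] obtain a model that is convex in the service rate by joining the formula of Kim and Shroff [2] to an overload formula with a tangent line. Convexity is a natural requirement, because Kumaran, Mandjes and Stolyar [3] proved that the true fluid loss is jointly convex in the service rate and the buffer size. Related results for other queues appear in [4], [5]. All of these give *necessary* conditions. They do not say whether a convex model describes any arrival process at all, and we know of no earlier work on that question.

In this paper, we study it for fluid buffers with stationary non-negative input. We find the local conditions in the smooth non-degenerate case, and the exact worst-case factor between convex models and true loss probabilities.

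Several tools are borrowed. The formula for lost work in Appendix A is the upward truncated variation, cf. [6]. Theorem 1 uses a standard lattice argument [7], [8], and has the same form as the Bénilan–Crandall estimate for homogeneous evolutions [9]. The logarithmic mixture in Theorem 4 is similar to the equal-revenue construction in pricing.

## II. Two Realization Problems

An *input* is a measurable stationary arrival rate $X(t)\ge 0$, $t\in\mathbb R$, with finite mean. It need not be ergodic, so a random choice among scenarios, as in [1, Section II-B], is an input. Slotted arrivals are the special case where $X$ is constant on the slots of a uniformly shifted grid. Our negative results therefore cover slotted arrivals, while our constructions use continuous time.

Let $F_T(\mu,L)$ be the work lost during $[0,T]$ by an initially empty buffer of size $L$ with service rate $\mu$. The *loss rate* is

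$$q_X(\mu,L)=\lim_{T\to\infty}E\{F_T(\mu,L)\}/T. \tag{1}$$

If the unit of work is chosen so that $X$ has mean one, then $q_X$ is the loss probability.

A *convex model* is a jointly convex function $q$ on $[0,\infty)^2$ such that

$$(1-\mu)^+\le q(\mu,L)\le 1,\qquad \lim_{\mu\to\infty}q(\mu,0)=0. \tag{2}$$

For every unit-mean input, $q_X$ is a convex model; see [3] or Lemma 1 below. Being bounded and convex, a model is non-increasing in each argument. Using right derivatives, we define

$$p=-\partial_\mu q\in[0,1],\qquad s=-\partial_L q,\qquad \Delta=q-(1-\mu)^+.$$

Here, $\Delta$ is the loss in excess of what overload alone forces. We write $p_X$ and $\Delta_X$ when $q=q_X$.

### A. Case 1: Local Realization

Given a convex model and an operating point, is there a unit-mean input with $q_X=q$ near that point?

### B. Case 2: Global Approximation

Given a convex model, how small can $\Gamma$ be if some unit-mean input must satisfy $q/\Gamma\le q_X\le q$ throughout an operating region?

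## III. Realizable Loss Probability Models

First, consider Case 1.

*Theorem 1:* For every input, all $\mu,L\ge0$ and all $\theta\ge1$,

$$p_X(\theta\mu,\theta L)\le p_X(\mu,L). \tag{3}$$

In particular, wherever $q=q_X$ is twice continuously differentiable,

$$\mu\, q_{\mu\mu}+L\,q_{\mu L}\ge0. \tag{4}$$

Theorem 1 is proved in Appendix B. It does not follow from convexity. For the convex model

$$q=\max\{0,\ 1-\mu,\ 1-0.1\mu-0.6L,\ 0.8-0.2\mu-0.1L\},$$

the slope $p$ rises from $0.1$ to $0.2$ along the ray $\mu=L$. The next theorem shows that there is no third local condition in the smooth non-degenerate case.

*Theorem 2:* Let $q$ be a convex model that is $C^3$ near $P=(\mu_0,L_0)$, where $\mu_0,L_0>0$. Suppose that, at $P$, its Hessian is positive definite and (4) is strict. Then some unit-mean input, which is a mixture of periodic inputs, satisfies $q_X=q$ on a neighborhood of $P$.

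The proof is in Appendix C. Strictness cannot simply be dropped. A function $a(L)-b\mu$ with $a$ strictly convex satisfies both inequalities weakly, but it is ruled out by the following result, proved in Appendix D.

*Theorem 3:* Let $X$ be any input and let $B\subset(0,\infty)^2$ be an open rectangle with sides parallel to the axes. If $q_X$ is affine in $\mu$ on $B$ for each fixed $L$, then it is jointly affine on $B$.

Next, consider Case 2. Let $\mathcal C\subset(0,\infty)$ be a compact interval or a non-empty finite set, and define

$$\Gamma(\mathcal C)=\begin{cases}1+\ln R, & \mathcal C=[c,Rc],\\[2pt] 1+\sum_{j=2}^k\left(1-c_j/c_{j-1}\right), & \mathcal C=\{c_1>\dots>c_k\}.\end{cases} \tag{5}$$

*Theorem 4:* For every convex model $q$ and every such $\mathcal C$, there is an ergodic unit-mean input with $q_X\le q$ everywhere and

$$\Delta_X(\mu,L)\ge\Delta(\mu,L)/\Gamma(\mathcal C)\quad\text{whenever } s(\mu,L)\in\mathcal C. \tag{6}$$

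In particular, $q/\Gamma(\mathcal C)\le q_X\le q$ at all such points.

*Theorem 5:* For every such $\mathcal C$ and every $\gamma<\Gamma(\mathcal C)$, there is a piecewise affine convex model $q$ with the following properties.

1. It satisfies (3), and $s\in\mathcal C$ wherever $\Delta>0$.
2. If an input satisfies $K_1q\le q_X\le K_2q$ on $\{\mu\ge1,\ q>0\}$, with $K_1>0$, then $K_2/K_1>\gamma$.

These theorems are proved in Appendices E and F. Together, they show that (5) is the exact worst-case factor, and that imposing (3) does not reduce it.

## IV. Case Studies

First, consider the single-buffer profit problem of [1] with the true loss probability:

$$\underset{\mu\ge0}{\textbf{Maximize}}\quad \mathrm{Rev}\big(1-q_X(\mu,L)\big)-\mathrm{Cost}(\mu).$$

Let Rev be concave and non-decreasing, let Cost be convex, and let both be differentiable. Suppose that a smallest maximizer $\mu^*(L)$ exists for each $L$. The objective is concave, with right derivative $\mathrm{Rev}'(1-q_X)\,p_X-\mathrm{Cost}'(\mu)$. By Theorem 1, this derivative is non-increasing along rays from the origin. Hence

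$$\mu^*(\theta L)\le\theta\mu^*(L),\qquad\theta\ge1.$$

Thus, for every input, enlarging the buffer never lowers the delay bound $L/\mu^*(L)$ at the optimum.

Next, consider the model in [1, eq. (10)], with unit mean. Let $v_n>0$ be the variance of the arrivals in $n$ slots, let $\sigma^2=v_1$, and put

$$q_n=\alpha(\mu)\exp\Big(-\frac{(L+n(\mu-1))^2}{2v_n}\Big),\qquad \alpha(\mu)=\frac{\sigma}{\sqrt{2\pi}}\int_0^\infty x\,e^{-x(\mu-1)/\sigma-x^2/2}dx. \tag{7}$$

The model equals $\max_n q_n$ for $\mu\ge\mu_I$, the right tangent to that curve at $\mu_I$ on $[\mu_{II},\mu_I]$, and $1-\mu$ below $\mu_{II}$. Here $\mu_{II}\le1$ and $\mu_I\ge1+\sigma/2$.

At any *one* buffer size, this convex curve is the exact loss probability of some input, namely a constant rate with a suitable random level (see Appendix A). This fails when the buffer size varies.

*Theorem 6:* Suppose $v_n=o(n^2)$, as holds when the auto-covariance tends to zero. However $\mu_I(L)$ and $\mu_{II}(L)$ are chosen, no input has this model as its loss probability for all $\mu\ge0$ and all $L$ in a non-empty open interval.

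The proof is in Appendix G.

Finally, consider a convex model that is the maximum of $(1-\mu)^+$ and $k$ affine functions, each strictly decreasing in $L$. By Theorem 4, it is everywhere within a factor $k$ of a true loss probability. By Theorem 5 with widely separated slopes, no smaller factor works for all such models.

## V. Conclusions

For smooth non-degenerate models of a fluid buffer, convexity and inequality (4) decide local realizability. They do not decide global realizability, where the worst-case factor is exactly $1+\ln R$ for slope ratio $R$. We have not characterized the models that are exactly realizable on the whole quadrant.

## Appendix A: Two Loss Formulas

Let $S\subset[0,T]$ be a finite union of closed intervals, where single points and the empty set are allowed. Write $|S|$ for its length, $\#S$ for its number of components, and $X(S)=\int_SX\,dt$. Define

$$V_{\mu,L}(S)=X(S)-\mu|S|-L\,\#S.$$

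*Lemma 1:* We have $F_T(\mu,L)=\sup_SV_{\mu,L}(S)$, and the supremum is attained if $L>0$. The limit (1) exists, and $E\{F_T\}\le Tq_X$.

*Proof:* The net input over an interval is at most $L$ plus the work lost in it. Hence $V_{\mu,L}(S)\le F_T$.

Let $L>0$. For each busy period in which the buffer fills, take the interval from its start to the last time in $[0,T]$ at which that period has a full buffer. By continuity, there are finitely many such intervals. They contain all the loss, and on each the content rises from $0$ to $L$ with no unused service. Their union therefore attains $F_T$. For $L=0$, both sides equal $\int_0^T(X-\mu)^+dt$.

The formula shows that $E\{F_T\}$ is superadditive in $T$, which gives the remaining claims. ■

A *profile of mean $y$* is a convex function $\Psi$ on $[0,\infty)$ with $(y-\mu)^+\le\Psi(\mu)\le y$ and $\Psi(\infty)=0$. We can write $\Psi(\mu)=E\{(Z-\mu)^+\}$, where $Z\ge0$ has mean $y$ and tail $-\Psi'_+$. In particular, the constant input $X\equiv Z$ has loss rate $\Psi(\mu)$ for every $L$.

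A *$(\Psi,c)$-cycle* is a time interval of length $1/c$ on which the arrival rate is non-increasing and has the distribution of $Z$.

*Lemma 2:* Concatenate cycles whose profiles have a common mean $y$, starting with an empty buffer. The total loss differs by at most $L$ from the sum, over the cycles, of

$$c^{-1}\max\{(y-\mu)^+,\ \Psi(\mu)-cL\}. \tag{8}$$

*Proof:* In a cycle, the net input first rises by $h=\Psi(\mu)/c$ and then falls by $h'=h-(y-\mu)/c$.

If $\mu\ge y$, then $h'\ge h$. Every cycle starts empty and loses $(h-L)^+$, which equals (8).

If $\mu<y$, then $h'<h$. The content after the rise is between $\min(h,L)$ and $L$, so the unused service in the cycle is $(h'-L)^+$. By conservation of work, the total loss is the sum of the terms $(y-\mu)/c+(h'-L)^+$, less the final content. Each term equals (8). ■

By Lemma 1, splitting the horizon at a point changes the total loss by at most $L$. Incomplete cycles at the two ends therefore do not affect (1). In particular, repeating one $(\Psi,c)$-cycle with a uniform phase gives an input with loss rate

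$$\max\{(y-\mu)^+,\ \Psi(\mu)-cL\}. \tag{9}$$

## Appendix B: Proof of Theorem 1

For $L=0$, the claim follows from convexity. Let $L>0$ and $\mu'\ge\mu$. Finite unions of closed intervals satisfy $\#(S\cup S')+\#(S\cap S')=\#S+\#S'$. Therefore,

$$\begin{aligned}&V_{\mu,L}(S\cup S')+\theta^{-1}V_{\theta\mu',\theta L}(S\cap S')-V_{\mu',L}(S)-\theta^{-1}V_{\theta\mu,\theta L}(S')\\&\qquad=(1-\theta^{-1})X(S'\setminus S)+(\mu'-\mu)|S\setminus S'|\ \ge\ 0.\end{aligned} \tag{10}$$

Take $S$ optimal at $(\mu',L)$ and $S'$ optimal at $(\theta\mu,\theta L)$. From Lemma 1 and (1),

$$q_X(\mu,L)-q_X(\mu',L)\ge\theta^{-1}\big[q_X(\theta\mu,\theta L)-q_X(\theta\mu',\theta L)\big].$$

Dividing by $\mu'-\mu$ and letting $\mu'\downarrow\mu$ gives (3). Differentiating (3) at $\theta=1$ gives (4). ■

## Appendix C: Proof of Theorem 2

We decompose $q$ into simple terms and realize each term by a periodic input.

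*Step 1:* Let $H$ be the Hessian of $q$ at $P$. We find $\kappa\in(0,\mu_0/L_0)$ and $m>0$ such that

$$H-m\begin{pmatrix}1&-\kappa\\-\kappa&\kappa^2\end{pmatrix} \tag{11}$$

is positive definite with positive off-diagonal entries.

If $q_{\mu L}\ge0$, any such $\kappa$ and a small $m$ will do. Otherwise, put $\kappa_0=-q_{\mu L}/q_{\mu\mu}$. Since (4) is strict, $\kappa_0<\mu_0/L_0$. Take $\kappa$ slightly above $\kappa_0$. For $m=-q_{\mu L}/\kappa$, the matrix (11) is diagonal, with entries $q_{\mu\mu}(1-\kappa_0/\kappa)$ and $q_{LL}+\kappa q_{\mu L}$. The first is positive, and the second is close to $\det H/q_{\mu\mu}>0$. Now increase $m$ slightly.

*Step 2:* Let $z_0=\mu_0-\kappa L_0\in(0,\mu_0)$, and define

$$g(z)=\tfrac m2(z-z_0)^2-\tfrac M6(z-z_0)^3,\qquad f=q-g(\mu-\kappa L),\qquad N=-f_L.$$

For every $M$, the Hessian of $f$ at $P$ is (11). Hence $N_\mu<0$ and $N_L<0$ there. The level curve of $N$ through $P$ has tangent $\tau=(1,-w)$, where $w=f_{\mu L}/f_{LL}>0$. The second derivative $N_{\tau\tau}(P)$ is a constant plus $M\kappa(1+\kappa w)^2$. Fix $M$ so that it is positive.

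Put $c_0=N(P)$. On a fixed closed rectangle around $(\mu_0,c_0)$, the equation $N(\mu,h_c(\mu))=c$ defines a positive $C^2$ function with

$$h_c'=-N_\mu/N_L<0,\qquad h_c''>0.$$

The last inequality holds by continuity, since $h_{c_0}''(\mu_0)=-N_{\tau\tau}/N_L>0$.

*Step 3:* For small $r>0$, let

$$f_1(\mu,L)=\int_{c_0-r}^{c_0+r}(h_c(\mu)-L)^+dc.$$

Near $P$, we have $h_c(\mu)>L$ exactly when $c<N(\mu,L)$. Thus $\partial_L(f-f_1)=r-c_0$, and

$$f=f_1+(r-c_0)L+\phi(\mu)$$

for some function $\phi$. Since $\partial_\mu f_1=\int_{c_0-r}^{N}h_c'\,dc$, the function $\phi$ is $C^2$, and

$$\phi''(\mu_0)=f_{\mu\mu}-f_{\mu L}^2/f_{LL}+O(r)>0.$$

Choose $r'\in(0,r]$ so that $\phi''$ and $g''$ are positive, and bounded independently of $r$, within distance $r'$ of $\mu_0$ and $z_0$, respectively. Near $P$, the model $q$ is then an affine function plus

$$\int_{c_0-r}^{c_0+r}(h_c(\mu)-L)^+dc+\int_{\mu_0-r'}^{\mu_0+r'}(t-\mu)^+\phi''(t)\,dt+\int_{z_0-r'}^{z_0+r'}(\mu-\kappa L-t)^+g''(t)\,dt.$$

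*Step 4:* We realize the three integrands near $P$.

- Extend $h_c$ to $[0,\infty)$ by its end tangents. For a fixed small $\delta>0$, each $\delta h_c^+$ is a profile with mean below $\mu_0/2$. By (9), repeating the $(\delta h_c^+,\delta)$-cycle gives loss rate $\delta(h_c(\mu)-L)^+$.
- The constant input $t$ has loss rate $(t-\mu)^+$.
- Alternate the rates $4\mu_0$ and $t$, each for time $1/\kappa$. By (9), the loss rate is $2\mu_0+t/2-\mu+\frac12(\mu-\kappa L-t)^+$.

Consequently, near $P$,

$$q=A+\int q_Y\,\nu(dY), \tag{12}$$

where $A$ is affine and $\nu$ is a positive measure on these inputs, of total mass $\varepsilon=O(r)$. The inputs have uniformly bounded means, and by (9) their loss rates are uniformly bounded and Lipschitz. Hence $A$ converges to the tangent plane of $q$ at $P$ as $r\to0$.

*Step 5:* Write that tangent plane as $a-b\mu-cL$. Strict convexity near $P$, together with $0\le p\le1$, $s\ge0$ and $q(0,0)=1$, gives $0<b<1$, $c>0$ and $a<1$. Also, $q(P)>(1-\mu_0)^+$. Otherwise $L_0$ would minimize $q(\mu_0,\cdot)$, contradicting $c>0$.

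Put $y=\big(1-\int E\{Y(0)\}\,\nu(dY)\big)/(1-\varepsilon)$, which tends to one as $r\to0$. For small $r$, the coefficients of $A/(1-\varepsilon)=a'-b'\mu-c'L$ therefore satisfy

$$0<b'<1,\qquad c'>0,\qquad a'<y,\qquad a'-b'\mu_0-c'L_0>(y-\mu_0)^+.$$

Thus $\Psi=\max\{0,\,y-\mu,\,a'-b'\mu\}$ is a profile of mean $y$. By (9), repeating the $(\Psi,c')$-cycle gives loss rate $A/(1-\varepsilon)$ near $P$. Choose this input with probability $1-\varepsilon$, and otherwise draw an input from $\nu/\varepsilon$. The mixture has mean one, and by (12) its loss probability equals $q$ near $P$. ■

## Appendix D: Proof of Theorem 3

*Step 1:* A plane that supports $q_X$ at a point of $B$ supports it along the whole horizontal segment through that point. The one-sided derivatives in $L$ therefore do not depend on $\mu$. Hence $q_X=a(L)-b\mu$ on $B$, for a constant $b$.

*Step 2:* Let $P$ and $\theta P$ lie in $B$, with $\theta>1$. Take $S$ optimal at $P$ and $S'$ optimal at $\theta P$. By (10) with $\mu'=\mu$, the set $S\cup S'$ is also optimal at $P$. We may thus assume that $S'\subset S$.

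With $P=(\mu,L)$, Lemma 1 gives $F_T(\mu\pm\eta,L)\ge F_T(\mu,L)\mp\eta|S|$. Taking expectations for a small fixed $\eta>0$ shows that $E|S|/T\to b$. Likewise, $E|S'|/T\to b$. Therefore $E|S\setminus S'|=o(T)$. For every $M$,

$$E\{X(S\setminus S')\}\le M\,E|S\setminus S'|+T\,E\{(X(0)-M)^+\}.$$

Letting $T\to\infty$ and then $M\to\infty$ gives $E\{X(S\setminus S')\}=o(T)$.

*Step 3:* We have

$$[V_P(S)-V_P(S')]+\theta^{-1}[V_{\theta P}(S')-V_{\theta P}(S)]=(1-\theta^{-1})X(S\setminus S').$$

Both brackets are non-negative, so both have expectation $o(T)$. The affine function $Q\mapsto E\{V_Q(S)\}/T$ thus converges to $q_X$ at both $P$ and $\theta P$. It also lies below $q_X$ everywhere, by Lemma 1. Since $q_X$ is convex, it is affine on the segment from $P$ to $\theta P$. Hence $a$ is locally affine, and therefore affine. ■

## Appendix E: Proof of Theorem 4

For $c>0$, define

$$\psi_c(\mu)=\inf_{L\ge0}\{\Delta(\mu,L)+cL\},\qquad \Psi_c(\mu)=(1-\mu)^++\psi_c(\mu).$$

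The function $\Psi_c=\inf_L\{q+cL\}$ is convex, and it lies between $(1-\mu)^+$ and $q(\mu,0)$. It is therefore a profile of mean one.

Let $c_+=\max\mathcal C$. For $0<c\le c_+$, let $\bar c$ be the smallest element of $\mathcal C$ that is at least $c$. In both cases of (5),

$$\Gamma=\Gamma(\mathcal C)=\int_0^{c_+}dc/\bar c.$$

Concatenate independent $(\Psi_{\bar c},\bar c)$-cycles, drawing $c$ uniformly from $(0,c_+)$ for each. The cycle lengths are bounded and have mean $\Gamma/c_+$. The stationary version $X$ of this regenerative process is ergodic and has mean one. By Lemma 2 and the renewal-reward theorem,

$$\Delta_X(\mu,L)=\frac1\Gamma\int_0^{c_+}\Big(\frac{\psi_{\bar c}(\mu)}{\bar c}-L\Big)^+dc. \tag{13}$$

By the definition of $\psi$, the integrand is at most $\Delta(\mu,L)/\bar c$. Hence $\Delta_X\le\Delta$.

Now suppose $s=s(\mu,L)\in\mathcal C$. Convexity in $L$ gives $\psi_s(\mu)=\Delta(\mu,L)+sL$. Since $\Delta\ge0$, the ratio $\psi_c/c=\inf_{L'}\{\Delta(\mu,L')/c+L'\}$ is non-increasing in $c$. For $c\le s$ we have $\bar c\le s$, so the integrand in (13) is at least $\Delta(\mu,L)/s$. Integrating over $(0,s]$ gives (6). ■

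## Appendix F: Proof of Theorem 5

It suffices to treat finite sets. Indeed, $k$ geometrically spaced points of $[c,Rc]$ have $\Gamma=1+(k-1)(1-R^{-1/(k-1)})$, which tends to $1+\ln R$.

The idea is that each affine piece of the model forces the input to contain bursts of a certain length and size. At one test point, the losses from these bursts accumulate, while the model takes only their maximum.

*Step 1:* Let $\mathcal C=\{c_1>\dots>c_k\}$ and $0<\delta<1$. Put

$$L_0=\frac1{2c_1},\qquad \varepsilon=\frac{c_k}{13c_1},\qquad w_j=\frac{\varepsilon}{c_j},\qquad t_j=\sqrt{c_j/c_1},$$

and define

$$A_j=\varepsilon(2+\delta t_j-\mu)-c_j(L-L_0),\qquad q=\max\{0,\,1-\mu,\,A_1,\dots,A_k\}.$$

Since $A_j(0,0)\le3\varepsilon+\frac12<1$, this is a convex model. Clearly $s\in\mathcal C$ wherever $\Delta>0$.

We have $p=1$ on the convex set $\{1-\mu>\max(0,A_1,\dots,A_k)\}$, which contains the origin. On the rest of $\{q>0\}$ we have $p=\varepsilon$, and on $\{q=0\}$ we have $p=0$. Since $q$ is non-increasing along rays, (3) holds.

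*Step 2:* Let $\mu_j=2+\delta t_j/2$ and $L_j=L_0+\varepsilon\delta/(2c_1t_j)$. Then

$$A_i(\mu_j,L_j)=-\varepsilon\delta\,(t_i-t_j)^2/(2t_j),$$

so $q=A_j^+$ near $(\mu_j,L_j)$. Fix $r>0$ so small that the points $(\mu_j\pm r,\ L_j\mp rw_j)$ lie in these neighborhoods. At those points, $A_j=0$.

Let $X$ be an input as in the theorem. By continuity, $q_X\le K_2q$ forces $q_X=0$ at those points. By Lemma 1, almost surely every interval $I\subset[0,T]$ then satisfies

$$X(I)-(\mu_j\pm r)|I|\le L_j\mp rw_j. \tag{14}$$

*Step 3:* For small $\eta>0$, let $\mathcal I_j$ be the family of components of an optimal set at $(\mu_j,L_j-\eta)$, and let $n_j$ be their number. Each $I\in\mathcal I_j$ satisfies

$$L_j-\eta\le X(I)-\mu_j|I|\le L_j. \tag{15}$$

The left inequality holds because deleting $I$ cannot improve the set. The right one is the average of the two inequalities in (14). Hence $F_T(\mu_j,L_j-\eta)\le\eta n_j$. Since $q(\mu_j,L_j-\eta)=c_j\eta$, we obtain

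$$\liminf_{T\to\infty}E\{n_j\}/T\ge K_1c_j. \tag{16}$$

*Step 4:* From (14) and (15), each $I\in\mathcal I_j$ has $\big||I|-w_j\big|\le\eta/r$. Consequently,

$$V_{1,L_0}(I)\ge L_j-\eta-L_0+(\mu_j-1)(w_j-\eta/r).$$

Since $L_j>L_0$ and $\mu_j>2$, we can fix $\eta$, independently of $T$, so that $L_j-\eta\ge L_0$ and

$$V_{1,L_0}(I)\ge w_j,\qquad |I|\le2w_k\qquad\text{for all } j \text{ and all } I\in\mathcal I_j. \tag{17}$$

Let $J$ be the gap between two consecutive members of $\mathcal I_j$. Filling it cannot improve the set, so $X(J)-\mu_j|J|+L_j-\eta\le0$. Since $X\ge0$ and $\mu_j<3$,

$$|J|\ge\frac{L_0}{3}=\frac1{6c_1}>\frac2{13c_1}=2w_k.$$

Thus a member of any family meets at most one member of $\mathcal I_j$.

*Step 5:* Start with $\mathcal S_{k+1}=\emptyset$. For $j=k,\dots,1$, form $\mathcal S_j$ by adding to $\mathcal S_{j+1}$ every member of $\mathcal I_j$ that is disjoint from all members of $\mathcal S_{j+1}$. Let $m_j$ be the number of intervals in $\mathcal S_j$. By Step 4, at most $m_{j+1}$ members of $\mathcal I_j$ are rejected, so $m_j\ge n_j$.

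The intervals in $\mathcal S_1$ are disjoint. Put $w_0=0$, and note that $w_j$ increases with $j$. From (17) and Lemma 1,

$$F_T(1,L_0)\ge\sum_{j=1}^kw_j(m_j-m_{j+1})=\sum_{j=1}^k(w_j-w_{j-1})m_j\ge\sum_{j=1}^k(w_j-w_{j-1})n_j.$$

Together with (16), this gives

$$q_X(1,L_0)\ge K_1\sum_{j=1}^kc_j(w_j-w_{j-1})=K_1\,\varepsilon\,\Gamma(\mathcal C).$$

On the other hand, $q(1,L_0)=\varepsilon(1+\delta)$. Hence $K_2/K_1\ge\Gamma(\mathcal C)/(1+\delta)$, which exceeds $\gamma$ for small $\delta$. ■

## Appendix G: Proof of Theorem 6

Suppose such an input exists. The model is affine in $\mu$ on $(1,1+\sigma/2)$. By Theorem 3, all its tangent segments lie in one plane $A=a-b\mu-cL$.

Since $v_n=o(n^2)$, only finitely many $q_n$ matter near any point with $\mu>1$. For each $L$, some $n$ therefore satisfies $q_n=A$ and $\partial_\mu q_n=-b$ at $(\mu_I(L),L)$. Fix an $n$ that serves uncountably many $L$, and put $D=q_n-A$.

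Near a zero of $D$ with $D_L\ne0$, the zero set is an analytic graph $L=\chi(\mu)$, and $D_\mu=0$ means $\chi'=0$. Countably many such graphs cover these zeros, and each has countably many critical values. Hence, for uncountably many $L$, we have $\nabla q_n=(-b,-c)$ at $(\mu_I(L),L)$.

With $u=(L+n(\mu-1))/v_n$, this condition reads

$$\alpha\,u\,e^{-v_nu^2/2}=c,\qquad -\alpha'e^{-v_nu^2/2}=b-nc.$$

By (7), $\alpha$ is positive and analytic, $\alpha'<0$, and $\alpha'(\mu)\to0$ as $\mu\to\infty$. Thus $b-nc>0$ and $u=-K\alpha'/\alpha$, where $K=c/(b-nc)$. It follows that $\mu$ solves

$$-\alpha'(\mu)\exp\Big(-\frac{v_nK^2\alpha'(\mu)^2}{2\alpha(\mu)^2}\Big)=b-nc.$$

The left side is analytic and tends to zero, so this equation has at most countably many solutions. Each solution determines $u$, and hence $L$. This is a contradiction. ■
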